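\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\St}{\mathsf{S}}
\newcommand{\Ob}{\mathsf{O}}
\newcommand{\Rel}{\mathsf{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Tl}{\mathcal{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tv}{\mathrm{tv}}
\DeclareMathOperator{\rk}{rk}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
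{\Large\textbf{Noiseless Filtering of Analytic Elliptic Diffusions in Continuous Time:\\[2pt] Geometry, Stability and Observability}}

\vspace{0.5cm}
\textbf{Abstract}

\vspace{0.2cm}
\begin{minipage}{0.9\textwidth}
We study the filter of a nonexplosive elliptic diffusion that is observed continuously in time, without noise, through a sensor $H$. We solve this problem, with no rank condition, when the diffusion matrix and $H$ are real analytic, the drift is smooth and the initial law has a density. The data amount to a path in a Riemannian manifold with boundary. The filter has a density on a moving manifold of fixed dimension, and it is given by a Feynman--Kac formula that remains valid through the singularities of the sensor. On a compact state space, we give necessary and sufficient conditions for the filter to forget its initial law, and for the infinite past of the data to determine the state. The second condition decides whether the filter with noisy observations achieves maximal accuracy. Finally, in dimension at least two, we show that after an arbitrarily small random analytic perturbation of the diffusion matrix, almost surely, \emph{every} analytic sensor reveals the state exactly, unless it is locally a function of one distance. On a compact manifold with finite fundamental group or nonzero Euler characteristic, every nonconstant analytic sensor then reveals the state.
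\end{minipage}
\end{center}

\section{Introduction}

A sensor without noise places the hidden state on one of its level sets. When it is read at discrete times, the conditional law of the state, the filter, moves from one level set to the next. Beh, Del Moral and Jasra \cite{bdj} transport particles between such sets when they are products of affine subspaces and spheres and the noise is isotropic on each spherical factor. They leave general sensors and state-dependent diffusion coefficients for further work. We ask what the filter becomes, in that generality, when the reading times are refined.

We begin with the model and explain why the limit need not be spread over a level set. We then list our questions, the earlier work on them, and our answers.

\subsection{The model}

The state space $\St$ is a connected real analytic manifold of dimension $d$, without boundary. We assume:
\begin{gather}
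\parbox{0.85\textwidth}{$g$ is an analytic Riemannian metric on $\St$ with Laplacian $\Delta$, $b$ is a smooth vector field, and the diffusion $X$ with generator $\LL=\frac12\Delta+b$ does not explode;}\tag{A1}\label{A1}\\[4pt]
\parbox{0.85\textwidth}{the sensor $H:\St\to\R^{d_y}$ is analytic and not constant.}\tag{A2}\label{A2}
\end{gather}
An equation $dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t$ on $\R^d$ is of this form, with $g=(\sigma\sigma^\top)^{-1}$, if $\sigma\sigma^\top$ is analytic and positive definite, $\mu$ is smooth and there is no explosion.

We observe $Y_t=H(X_t)$. For an interval $I$, let $\F_I$ and $\Y_I$ be the completed $\sigma$-fields generated by $X$ and $Y$ on $I$. For $t>0$, the filter $\pi_t$ is the law of $X_t$ given $\Y_{[0,t]}$. By martingale convergence, $\pi_t(\varphi)$ is the limit as $l\to\infty$ of the discrete-time filters that use the readings at the times $jt2^{-l}$, for any bounded measurable $\varphi$.

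\subsection{From level sets to smaller manifolds}\label{sec:smaller}

Write $\Gamma(f,h):=\langle\nabla f,\nabla h\rangle$. The covariation of $f(X)$ and $h(X)$ is $\int_0^t\Gamma(f,h)(X_s)\,ds$, so whoever sees these two paths also sees $\Gamma(f,h)(X)$. Let $\A$ be the smallest set of functions that contains the components of $H$ and is stable under $\Gamma$. It is countable. We put
\[
\Phi:=(f)_{f\in\A},\qquad \rk(x):=\dim\operatorname{span}\{\nabla f(x):f\in\A\},\qquad k:=\max_{\St}\rk,\qquad \St_0:=\{\rk=k\}.
\]
We call $k$ the \emph{rank} of the sensor and the points of $\St_0$ \emph{regular}. By analyticity, $\St_0$ is open and has full measure. The initial law of $X$ is always assumed to be carried by $\St_0$, which holds if it has a density.

For example, take the range sensor $H(x)=|x|^2$ on $\R^d$ and a constant matrix $a=\sigma\sigma^\top$. Then $\A$ consists of multiples of the forms $x^\top a^nx$, $n\ge0$. These determine the norm of the projection of $x$ on each eigenspace of $a$. Unless $a$ is scalar, the filter therefore lives on a product of smaller spheres, on each of which the noise is isotropic. The structure assumed in \cite{bdj} appears by itself in the limit.

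\subsection{Objective}

We want to answer four questions for an arbitrary analytic sensor.
\begin{enumerate}
\item[(i)] On which manifold does the filter live, and by what formula is it given?
\item[(ii)] When does it forget its initial law?
\item[(iii)] When does a long record of data determine the state?
\item[(iv)] For a typical diffusion, which sensors leave anything to be estimated?
\end{enumerate}
The main obstacle is that the rank of $\Phi$ may drop on hypersurfaces, which the signal does hit. There the level sets can merge and split, and information can be lost.

\subsection{Related work}

For noiseless readings at discrete times, see \cite{bdj,zhu} and their references. In continuous time, Joannides and LeGland \cite{jl} treat observations whose quadratic variation brings no new information. Crisan, Kouritzin and Xiong \cite{ckx} show that the filter is supported by a level set of the first quadratic variation, and derive its equation under regularity conditions. Elworthy, Le Jan and Li \cite{ell} develop filtering for intertwined diffusions, and we use their splitting into a horizontal and a vertical part. The use of iterated brackets goes back at least to Yor's study of quadratic functionals of Brownian motion \cite{yor}. In geometry, Mendes and Radeschi \cite{mr} relate certain algebras of polynomials stable under $\Gamma$ to equidistant decompositions of spheres. Section~\ref{sec:geom} is close in spirit to their work and to the theory of Riemannian foliations \cite{molino}.

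With nondegenerate observation noise, the filter of an ergodic signal is stable \cite{vh-stab}. Without noise this can fail \cite{kaijser,bcl}, and the related problem of unique ergodicity of the filter is solved for countable state spaces in \cite{cvh}. Our proof uses the minimal and maximal filters of \cite{kunita71,cvh} and the entropy inequality of \cite{coc}.

Van Handel \cite{vh-acc} proves that the error of a noisy filter vanishes with the noise exactly when the noiseless past determines the state. He makes this condition explicit for finite state spaces and for linear Gaussian models, the latter going back to \cite{ks}. A class of diffusions with linear observations is treated in \cite{zd}.

Takens' theorem \cite{takens} reconstructs a generic deterministic system from a \emph{generic} sensor. In our result, one generic diffusion works for all sensors outside an explicit class. Its proof includes a version for jets of the fact that generic metrics have no local isometries \cite{sunada}. Sensors of rank one are, locally, the transnormal functions of \cite{wang}.

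\subsection{Contributions and structure}

Under \eqref{A1}--\eqref{A2} we prove the following.
\begin{itemize}
\item The data are equivalent to a path in a $k$-dimensional Riemannian manifold with boundary. The filter has a density on a level set of $\Phi$, of dimension $d-k$, and is given by a Feynman--Kac formula (Theorem~\ref{th:filter}).
\item For compact $\St$, the filter is stable if and only if any two stationary copies of the signal with the same observations occupy \emph{linked} points, a topological condition (Theorem~\ref{th:stab}).
\item For compact $\St$, the infinite past determines the state if and only if $k=d$, the sensor has no local mirror symmetry, and the drift breaks all its other symmetries (Theorem~\ref{th:acc}).
\item For $d\ge2$ and almost every metric in an explicit family of perturbations, the only nonconstant analytic sensors that do not reveal the state are those of rank one. There are none if $\St$ is compact and has a finite fundamental group or a nonzero Euler characteristic (Theorem~\ref{th:univ}). In Euclidean space, sensors of rank one give exactly the hyperplanes, spheres and cylinders (Proposition~\ref{pr:euclid}).
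\end{itemize}
Section~\ref{sec:geom} constructs the manifolds and Section~\ref{sec:filter} the filter. Section~\ref{sec:long} concerns long times and Section~\ref{sec:univ} generic diffusions. Section~\ref{sec:disc} lists what remains open. Three lemmas are proved in the appendix.

\section{The Manifolds Defined by a Sensor}\label{sec:geom}

We call a set \emph{thin} if it is covered by countably many submanifolds of codimension at least two. We use two standard facts: an elliptic diffusion almost surely avoids a thin set at all positive times, and the complement of a closed thin set in $\St$ is connected.

\subsection{Local quotients}

The first lemma only needs $g$ and $H$ to be smooth.

\begin{lemma}\label{le:basic}
(i) For $t>0$, the path $(\Phi(X_s))_{s\le t}$ is $\Y_{[0,t]}$-measurable.

(ii) Let $\Phi(x)=\Phi(x')$, and let $f_1,\dots,f_j\in\A$ have independent gradients at $x$. Then they have independent gradients at $x'$. Suppose moreover that each $h\in\A$ is a smooth function $\bar h$ of $f=(f_1,\dots,f_j)$ near $x$, and a smooth function $\bar h'$ of $f$ near $x'$. Then $\bar h$ and $\bar h'$ have the same Taylor series at $f(x)$.
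\end{lemma}

\begin{proof}
A covariation is a limit in probability of sums of products of increments, and the integrand $\Gamma(f,h)(X_s)$ is continuous. This gives (i) by induction.

The entries of the Gram matrix $(\Gamma(f_i,f_l))$ belong to $\A$, so this matrix is the same at $x$ and $x'$. We have $\Gamma(f_l,h)=\sum_i\Gamma(f_l,f_i)\,(\partial_i\bar h)\circ f$. Hence $(\partial_i\bar h)\circ f$ is a polynomial in elements of $\A$ and in the inverse of the Gram determinant. By iteration the same holds for all derivatives of $\bar h$, and the same polynomials give those of $\bar h'$.
\end{proof}

A \emph{local quotient} at $x$ is an analytic Riemannian submersion $q$ from a neighborhood of $x$ onto a $k$-dimensional Riemannian manifold $N$, with connected fibers, such that $H=\bar H\circ q$. Riemannian submersions preserve $\Gamma$. Thus $\Phi=\bar\Phi\circ q$, where $\bar\Phi$ is built from $\bar H$ on $N$ as $\Phi$ is built from $H$. On the dense set $\St_0$, the kernel of $dq$ is then the orthogonal complement of the gradients of $\A$. By continuity the kernel is determined by $H$, and the germ of $(N,\bar H)$ at $q(x)$ is unique up to isometry. Let $\St_1$ be the open set of points that have a local quotient.

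\begin{lemma}\label{le:quot}
Assume \eqref{A1}--\eqref{A2}. Then $\St_0\subset\St_1$, and $\St\setminus\St_1$ is thin.
\end{lemma}

\begin{proof}
Near a regular point, choose $f_1,\dots,f_k\in\A$ with independent gradients. As $k$ is the maximal rank, every $h\in\A$ is a function of $f=(f_1,\dots,f_k)$ on a small coordinate box. This applies to the Gram matrix. Taking it as the inverse metric on the image makes $f$ a local quotient.

Fix one such $f$ and let $\omega:=df_1\wedge\dots\wedge df_k$ on $\St$. The zeros of a nonzero analytic function on a connected manifold are covered by countably many analytic hypersurfaces, because at each zero some partial derivative vanishes and has a nonzero differential. So $\{\omega=0\}$ is covered by countably many sets $\{s=0\}$, where $s$ is a coordinate on a box. On such a box write $\omega=s^n\omega'$, with $n\ge0$ and with the coefficients of $\omega'$ not all identically zero on $\{s=0\}$. Their common zeros in $\{s=0\}$ form a thin set. Hence, outside a thin set, every point has a neighborhood on which $\omega$ is a multiple of a nonvanishing analytic form $\omega'$.

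On the dense set $\{\omega\ne0\}$, the form $\omega'$ is decomposable and has an integrable kernel. By continuity this holds on the whole neighborhood. Choose analytic coordinates $(q,w)$ in which the kernel is $\{dq=0\}$. By the first paragraph, $H$ and $\Gamma(q_i,q_j)$ have zero derivatives in $w$ on a dense set, hence everywhere. Thus $q$ is a local quotient.
\end{proof}

\subsection{The observed space}

A \emph{symmetry} is an isometry between open subsets of local quotients that preserves $\bar H$, and therefore $\bar\Phi$. For $x,x'\in\St_1$, with local quotients $q,q'$, we write $x\approx x'$ if some symmetry maps $q(x)$ to $q'(x')$. This is an equivalence relation, and the saturation of an open set is open.

\begin{lemma}\label{le:sym}
Assume \eqref{A1}--\eqref{A2}.

(i) The relation $\approx$ is closed in $\St_1\times\St_1$.

(ii) For each point $z$ of a local quotient, the germs of symmetries that fix $z$ form a finite group $G_z$. It acts linearly, in normal coordinates, on a small ball $B$ around $z$, and every germ of symmetry between points of $B$ comes from $G_z$.
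\end{lemma}

\begin{proof}
Let $\iota_n$ be germs of symmetries from $z_n\in N$ to $z_n'\in N'$, with $z_n\to z$ and $z_n'\to z'$. Near $z_n$ we have
\[
\iota_n=\exp_{z_n'}\circ\, d\iota_n\circ\exp_{z_n}^{-1}.
\]
For large $n$, the right side is an analytic diffeomorphism on a fixed ball $B'$ around $z$. By the identity theorem it is a symmetry on $B'$. Along a subsequence the linear isometries $d\iota_n$ converge, so $\iota_n$ converges on $B'$ to a symmetry $\iota$ with $\iota(z)=z'$. This proves (i).

We claim that $\iota_n=\iota$ for large $n$ in the subsequence. Choose $w\in B'$ at which $\bar\Phi$ has rank $k$. Then $\bar\Phi'$ is injective near $\iota(w)$, and $\bar\Phi'\circ\iota_n=\bar\Phi=\bar\Phi'\circ\iota$. So $\iota_n=\iota$ near $w$ for large $n$, hence on $B'$.

Now take $N'=N$ and $z'=z$. By the claim, every sequence in $G_z$ has a constant subsequence, so $G_z$ is finite. If the last statement of (ii) failed for all radii, we would get a sequence $\iota_n$ as above with no term in $G_z$, although its limit is in $G_z$. This contradicts the claim.
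\end{proof}

Let $\St_*$ be the set of $x\in\St_1$ for which $G_{q(x)}$ is trivial or is generated by one reflection in a hyperplane. We define the \emph{observed space} $\Ob$ and the projection $p$ by
\[
p:\St_*\longrightarrow\Ob:=\St_*/\!\approx,\qquad \Ob_0:=p(\St_0),\qquad Z_t:=p(X_t).
\]

\begin{proposition}\label{pr:geom}
Assume \eqref{A1}--\eqref{A2}.
\begin{enumerate}
\item[(i)] $\St_*$ is open and connected, contains $\St_0$, and has a thin complement.
\item[(ii)] $\Ob$ is a $k$-dimensional Riemannian manifold with a possibly empty boundary. Let $\hat\Ob$ be its double, two copies of $\Ob$ glued along $\partial\Ob$. There is a two-sheeted covering $\hat\St\to\St_*$ on which $p$ lifts to a Riemannian submersion $\hat p:\hat\St\to\hat\Ob$. The exchanges of sheets, both denoted by $\jmath$, satisfy $\hat p\circ\jmath=\jmath\circ\hat p$.
\item[(iii)] For $x\in\St_0$, the fiber of $p$ through $x$ is $\{\Phi=\Phi(x)\}$. It is a closed submanifold of $\St$, of dimension $d-k$, contained in $\St_0$. If $\St$ is compact, $p$ is locally a trivial bundle over $\Ob_0$.
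\item[(iv)] Almost surely $X$ never leaves $\St_*$. For $t>0$, the path $Z_{[0,t]}$ generates $\Y_{[0,t]}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) In a ball $B$ as in Lemma~\ref{le:sym}(ii), the excluded points are those fixed by a nontrivial element that is not a reflection. They form a finite union of linear subspaces of codimension at least two. At a regular point $\bar\Phi$ is locally injective, so the group is trivial. We conclude with Lemma~\ref{le:quot}.

(ii) The map $p$ is open and the relation is closed, so $\Ob$ is Hausdorff and second countable. By Lemma~\ref{le:sym}(ii) it is locally $B/G_z$, a ball or a half ball. The balls $B$ are then charts of $\hat\Ob$, with isometric changes of charts. At each point of $\St_*$, exactly two germs of submersions into $\hat\Ob$ lift $p$, namely $q$ and $\jmath\circ q$. Let $\hat\St$ be the space of these germs, and let $\hat p$ be evaluation.

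(iii) If $x'\approx x$ then $\Phi(x')=\Phi(x)$. Conversely, let $\Phi(x')=\Phi(x)$. By Lemma~\ref{le:basic}(ii), the same $f=(f_1,\dots,f_k)$ is a local quotient at both points, and the two quotient metrics and sensors have the same Taylor series. They are analytic, so $x'\approx x$. For compact $K\subset\Ob_0$, the set $p^{-1}(K)$ is the inverse image under $\Phi$ of a compact set, so it is closed in $\St$. If $\St$ is compact, $p$ is thus a proper submersion over $\Ob_0$, and Ehresmann's theorem applies.

(iv) The first claim follows from (i). The sensor factors through $p$, so $Z$ determines $Y$. By (iii), $\Phi$ induces a continuous injection on $\Ob_0$, which has a Borel inverse. Almost surely $X_s\in\St_0$ at all rational times. At these times $Z_s$ is recovered by Lemma~\ref{le:basic}(i), and at the other times by continuity.
\end{proof}

We call $\partial\Ob$ the \emph{mirror}. For Brownian motion on $\R$, the sensor $x^2$ has a mirror at $0$. The sensor $x^3$ has none, although $0$ is not a regular point.

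\section{The Filter on Changing Manifolds}\label{sec:filter}

\subsection{The reference dynamics}

On $\St_*$, the tangent space splits into the vertical space $\ker dq$ and its orthogonal complement, the horizontal space. Write $b=b^v+b^h$ accordingly. Let $\Delta^v$ be the Laplacian along the fibers and $\Delta^h$ the trace of the Hessian over the horizontal space. Let $\kappa:=\sum_i(\nabla_{e_i}e_i)^h$ be the mean curvature vector of the fibers, where $(e_i)$ is a vertical orthonormal frame. Then $\Delta=\Delta^h+\Delta^v-\kappa$, so that
\[
\LL=\LL_0+\beta,\qquad \LL_0:=\tfrac12\Delta^h+\tfrac12\Delta^v+b^v,\qquad \beta:=b^h-\tfrac12\kappa .
\]
Choose finitely many smooth vertical fields with $\frac12\Delta^v+b^v=\frac12\sum_{i\ge1}V_i^2+V_0$, and lift all these objects to $\hat\St$.

Let $\nu$ be the initial law. Under a reference probability $\QQ$, let $\xi_0$ be a uniformly chosen lift to $\hat\St$ of a point $x_0\sim\nu$. Let $\hat Z$ be a Brownian motion on $\hat\Ob$ started at $\hat p(\xi_0)$, let $Z$ be its image in $\Ob$, and let $(B^i)$ be independent real Brownian motions. With $\mathfrak h$ the horizontal lift, we solve
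\begin{equation}\label{eq:ref}
d\xi_t=\mathfrak h_{\xi_t}\circ d\hat Z_t+\sum_{i\ge1}V_i(\xi_t)\circ dB^i_t+V_0(\xi_t)\,dt
\end{equation}
up to the time $\zeta$ at which $\xi$ leaves all compact subsets of $\hat\St$. Then $\hat p(\xi_t)=\hat Z_t$ for $t<\zeta$, so the particle $\xi$ stays on the fiber prescribed by the data. Its weight is
\begin{equation}\label{eq:weight}
\Lambda_t:=1_{\{t<\zeta\}}\exp\Big\{\int_0^t\big\langle d\hat p\,\beta(\xi_s),d\hat Z_s\big\rangle-\frac12\int_0^t|\beta(\xi_s)|^2\,ds\Big\},
\end{equation}
where the first integral is an It\^o integral.

The horizontal lift of a Brownian motion has generator $\frac12\Delta^h$, so $\xi$ is the minimal $\LL_0$-diffusion. Apply Girsanov's theorem up to the exit time from a compact set, and let the set increase to $\hat\St$. As $X$ never leaves $\St_*$, we obtain, for any nonnegative functional $F$,
\begin{equation}\label{eq:girs}
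\E\big[F(X_{[0,t]})\big]=\E_\QQ\big[\Lambda_t\,F(\xi_{[0,t]})\big].
\end{equation}
Here and below, $\xi$ also denotes its image in $\St_*$.

\subsection{The solution}

We first describe one step of the filter near a regular fiber.

\begin{lemma}\label{le:kernel}
Let $D$ be a relatively compact coordinate ball of a Riemannian manifold, and let $L$ be a compact manifold. Let $(Z,\Xi)$ have generator $\frac12\Delta+b$, for a smooth metric and drift near $\bar D\times L$ such that the first projection is a Riemannian submersion. Let $\mathbb W_z$ be the law of Brownian motion on the base, started at $z$. Then, on the paths $\omega$ that stay in $D$,
\[
\PP_{z,w}\big(Z_{[0,t]}\in d\omega,\ \Xi_t\in dw'\big)=\mathbb W_z(d\omega)\,K_t(\omega;w,w')\,dw',
\]
where $K_t(\omega;\cdot,\cdot)$ is continuous. It is positive when $w$ and $w'$ lie in the same component of $L$, and zero otherwise.
\end{lemma}
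The proof is in Appendix~\ref{ap:kernel}.

\begin{theorem}\label{th:filter}
Assume \eqref{A1}--\eqref{A2} and $\nu(\St_0)=1$, and let $t>0$.
\begin{enumerate}
\item[(i)] For bounded measurable $\varphi$, almost surely,
\[
\pi_t(\varphi)=\frac{\rho_t(\varphi)}{\rho_t(1)},\qquad \rho_t(\varphi):=\E_\QQ\big[\Lambda_t\,\varphi(\xi_t)\,\big|\,Z_{[0,t]}\big],
\]
with $\rho_t$ evaluated at the observed path. Under $\QQ$ and given $Z$, the inputs of \eqref{eq:ref} are independent: $x_0$ has the law $\nu(\cdot\,|\,p=Z_0)$, the $B^i$ are Brownian motions, and $\hat Z$ chooses a sheet by a new fair coin on each maximal interval that $Z$ spends off the mirror.
\item[(ii)] Almost surely, $\pi_t$ is absolutely continuous with respect to the volume measure of the $(d-k)$-dimensional manifold $\M_t:=\{\Phi=\Phi(X_t)\}$. If $\St$ is compact, the density is continuous, and on each component of $\M_t$ it is either positive or identically zero.
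\item[(iii)] If $\nu$ has a positive density, then $\pi_t=\delta_{X_t}$ almost surely if and only if $\Phi$ is injective on $\St_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The formula follows from \eqref{eq:girs}, Bayes' rule and Proposition~\ref{pr:geom}(iv). By construction, $x_0$, $\hat Z$ and $(B^i)$ are independent given $Z_0$. The law of $\hat Z$ is unchanged if we apply $\jmath$ to the whole path. By the strong Markov property, it is also unchanged if we apply $\jmath$ from the first visit to the mirror after a given time. These operations do not change $Z$. For finitely many given times, they act transitively on the choices of sheets that agree at any two times not separated by a visit to the mirror. Given $Z$, all such choices are therefore equally likely.

(ii) By Lemma~\ref{le:basic}(i), $\pi_t$ is carried by $\M_t$. Almost surely $X_t\in\St_0$, so there are a rational $s<t$ and a box $D\times D'$, from a countable family of charts of the fibration in $\St_0$, such that $X$ stays in the box during $[s,t]$. Embed $D'$ in a torus $L$. Extend the drift to $D\times L$, and extend the inverse metric by interpolating, with a cutoff in the second variable, with that of a product metric. The projection remains a Riemannian submersion.

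By Lemma~\ref{le:kernel} and the Markov property at time $s$, the law of $(Z_{[0,t]},X_t)$ on this event has a density with respect to a measure on paths times the volume of the final fiber. Countably many such events cover the probability space up to a null set. This gives absolute continuity.

If $\St$ is compact, we apply Lemma~\ref{le:kernel} with the whole fiber as $L$, using Proposition~\ref{pr:geom}(iii). On the observable event that $Z$ stays in $D$ during $[s,t]$, the density of $\pi_t$ is proportional to $\int\pi_s(dw)K_{t-s}(Z_{[s,t]};w,\cdot)$. This function has the stated properties.

(iii) Injectivity is sufficient by (ii). Suppose that it fails. If $k<d$, then $\pi_t$ has no atom. If $k=d$, there is an isometry $\iota:U\to U'$ between disjoint small balls that preserves $H$. By Girsanov's theorem, the law of $\iota(X)$ on $\{X_{[0,t]}\subset U\}$ is equivalent to the law of $X$ on $\{X_{[0,t]}\subset U'\}$, and both are nonzero. If $X_t$ were a function of $Y_{[0,t]}$, we would get $\iota(X_t)=X_t$ on the first event, which is impossible.
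\end{proof}

\paragraph{An example with killing.} The indicator in \eqref{eq:weight} cannot be dropped. On the round sphere $\mathbb S^2$, with polar angle $\vartheta$, take $H=\cos3\vartheta=4x_3^3-3x_3$. Then $\Gamma(H,H)=9(1-H^2)$, so $k=1$, $\Ob=[0,\pi/3]$, and a regular fiber consists of three circles. The value $H=1$ occurs at the north pole and on the circle $\vartheta=2\pi/3$. The signal never visits the pole. After a reading $Y=1$, and until the next reading $Y=-1$, the northern circle therefore has no mass. This information does not come from any quadratic variation.

\section{Stability and Maximal Accuracy}\label{sec:long}

In this section $\St$ is compact, so $X$ has a unique invariant law $m$, with a smooth positive density. A \emph{stationary version} is a process indexed by $\R$ with the law of the stationary signal. Two stationary versions $X,X'$ on one probability space are \emph{matched} if $H(X_t)=H(X'_t)$ for all $t\in\R$. Nothing else is assumed about their joint law. By Proposition~\ref{pr:geom}(iv), they have the same path $Z$.

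\subsection{Forgetting the initial law}

Write $\pi_t^\nu$ for the filter computed with the initial law $\nu$. We call the filter \emph{stable} if
\[
\lim_{t\to\infty}\E_\nu\big\|\pi_t^\nu-\pi_t^m\big\|_\tv=0\qquad\text{for every }\nu\ll m,
\]
where $\|\cdot\|_\tv$ is the supremum over measurable sets. With readings at a fixed spacing, the filter always forgets, since the transition density is bounded above and below; see \cite[\S4.1]{bdj}. This can fail in the limit.

Let $\Rel:=\{(x,x')\in\St_*^2:p(x)=p(x')\}$. We say that $x$ and $x'$ are \emph{linked} if a continuous path in $\Rel$ joins $(x,x')$ to the diagonal. In words, the two points can be brought together in $\St_*$ without the observer ever being able to tell them apart. In a regular fiber, this depends only on the components that contain $x$ and $x'$, and two points of one component are linked.

\begin{lemma}\label{le:merge}
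If $x,x'\in\St_0$ are linked, then for some integer $t\ge1$ the laws of $(Z_{[0,t]},X_t)$ under $\PP_x$ and $\PP_{x'}$ are not mutually singular.
\end{lemma}
The proof is in Appendix~\ref{ap:merge}.

\begin{theorem}\label{th:stab}
Assume \eqref{A1}--\eqref{A2}, with $\St$ compact. The filter is stable if and only if
\begin{equation}\tag{L}\label{L}
\text{for every matched pair }(X,X'),\text{ the points }X_0\text{ and }X'_0\text{ are almost surely linked.}
\end{equation}
\end{theorem}

\begin{proof}
We work with a stationary version. Put $\Tl_t:=\bigcap_{s<t}(\Y_{(-\infty,t]}\vee\F_{(-\infty,s]})$. Let $\pi_t^-$, $\pi_t^{(s)}$ and $\pi_t^+$ be the laws of $X_t$ given $\Y_{(-\infty,t]}$, given $\Y_{(-\infty,t]}\vee\F_{(-\infty,s]}$ and given $\Tl_t$. We will show that, for every smooth drift,
\begin{equation}\label{eq:three}
\eqref{L}\iff\pi_0^+=\pi_0^-\text{ a.s.}\iff\text{a.s., any two components charged by }\pi_0^-\text{ are linked.}
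\end{equation}

\emph{Step 1: \eqref{eq:three} implies the theorem.} Let $\varrho:=(d\nu/dm)(X_0)$. By Bayes' rule and the Markov property,
\[
2\,\E_\nu\|\pi_t^\nu-\pi_t^m\|_\tv=\E\,\Big|\E\big[\varrho\,\big|\,\Y_{[0,\infty)}\vee\F_{[t,\infty)}\big]-\E\big[\varrho\,\big|\,\Y_{[0,t]}\big]\Big| .
\]
By martingale convergence, stability means that $X_0$ has the same law given $\bigcap_t(\Y_{[0,\infty)}\vee\F_{[t,\infty)})$ and given $\Y_{[0,\infty)}$. This is the identity $\pi_0^+=\pi_0^-$ for the reversed signal, whose generator is $\frac12\Delta-b+\nabla\log m$. Condition \eqref{L} is the same for the signal and for its reversal.

\emph{Step 2: the recursion.} For a law $\eta$ on $\St_0$, let $\Psi_t(\eta)$ be the filter at time $t$ under $\PP_\eta$, as a function of $Z_{[0,t]}$. Comparing the two laws of $(Z_{[0,t]},X_t)$ gives
\begin{equation}\label{eq:cont}
\E_\eta\|\Psi_t(\eta)-\Psi_t(\eta')\|_\tv\le2\|\eta-\eta'\|_\tv .
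\end{equation}
By the Markov property, $\pi_t^-=\Psi_t(\pi_0^-)$ and $\pi_t^{(s)}=\Psi_t(\pi_0^{(s)})$ for $s<0<t$.

By Theorem~\ref{th:filter}(ii), $\pi_t^{(s)}$ has a density with respect to the normalized volume $\lambda_t$ of $\M_t$. As $s$ decreases, these densities form a reverse martingale under $\PP(d\omega)\lambda_t(dx)$, so they converge in $L^1$. Testing against bounded functions identifies the limit, and $\E\|\pi_t^{(s)}-\pi_t^+\|_\tv\to0$ as $s\to-\infty$. With \eqref{eq:cont} this gives $\pi_t^+=\Psi_t(\pi_0^+)$.

By stationarity, both $\pi_0^\pm$ are thus filters started at time $-1$. They have continuous densities, each positive or zero on each of the finitely many components of $\M_0$. Since $\E[\pi_0^+\,|\,\Y_{(-\infty,0]}]=\pi_0^-$, a component that is null for $\pi_0^-$ is almost surely null for $\pi_0^+$. Hence $r:=d\pi_0^+/d\pi_0^-$ exists and is a continuous function on the compact support of $\pi_0^-$. In particular $D_t:=\KL(\pi_t^+\,\|\,\pi_t^-)$ is almost surely finite.

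\emph{Step 3: \eqref{L} implies $\pi_0^+=\pi_0^-$.} Condition on $\Tl_0$, and let $P^\pm$ be the law of the signal started from $\pi_0^\pm$. The future of $X$ has the law $P^+$, whose density with respect to $P^-$ is $r(X_0)$. Write $\KL[U]$ for the relative entropy between the laws of a variable $U$ under $P^+$ and $P^-$. Data processing, the chain rule and Step~2 give
\begin{equation}\label{eq:entropy}
D_0\ \ge\ \KL\big[Z_{[0,t]},X_t\big]\ =\ \KL\big[Z_{[0,t]}\big]+\E[D_t\,|\,\Tl_0].
\end{equation}
The function $\psi(u):=1-e^{-u}$ is bounded, concave and strictly increasing, and $D_t$ has the law of $D_0$. So
\[
\E\,\psi(D_t)\le\E\,\psi\big(\E[D_t\,|\,\Tl_0]\big)\le\E\,\psi(D_0)=\E\,\psi(D_t),
\]
and $\E[D_t\,|\,\Tl_0]=D_0$ almost surely. Returning to \eqref{eq:entropy}, we find that almost surely, for all integers $t\ge1$:
\begin{enumerate}
\item[(a)] $Z_{[0,t]}$ has the same law under $P^+$ and $P^-$;
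\item[(b)] $r(X_0)$ is $P^-$-almost surely a function of $(Z_{[0,t]},X_t)$.
\end{enumerate}
By (b) and Lemma~\ref{le:merge}, $r(x)=r(x')$ for almost all linked pairs in the support of $\pi_0^-$. By continuity, this holds for all of them.

Let $X'$ be a conditionally independent copy of $X$ given $\Y_\R$. The pair is matched, and both $X_0$ and $X_0'$ lie in the support of $\pi_0^-$. Under \eqref{L}, it follows that $r(X_0)=r(X_0')$. Given $\Tl_0$, the law of $X_0$ is $\pi_0^+$. By (a), the future of $Z$ has the same law given $\Tl_0$ and given $\Y_{(-\infty,0]}$. Therefore
\[
\E[\varphi(X_0')\,|\,\Tl_0]=\E\big[\E[\varphi(X_0)\,|\,\Y_\R]\,\big|\,\Tl_0\big]=\pi_0^-(\varphi).
\]
We obtain $\pi_0^-(r^2)=\pi_0^+(r)=\pi_0^-(r)=1$, so that $r=1$.

\emph{Step 4: the other implications.} Suppose that $\pi_0^+=\pi_0^-$. By Step~2, the law of $(X_s,X_0)$ given $\Y_{(-\infty,0]}$ approaches the product of its marginals in total variation, almost surely along a sequence $s\to-\infty$. Let $c$ and $c'$ be components charged by $\pi_0^-$. For some $s$, the conditional laws of $X_s$ on $\{X_0\in c\}$ and on $\{X_0\in c'\}$ are then not singular, so they charge a common component of $\M_s$. Hence $Z_{[s,0]}$ has two continuous lifts to $\St_*$ that start in one component and end in $c$ and $c'$. Thus $c$ and $c'$ are linked.

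Finally, the two members of a matched pair have the same $\pi_0^-$, and each lies at time $0$ in a component charged by it. So the last statement in \eqref{eq:three} implies \eqref{L}.
\end{proof}

We call a nontrivial isometry a \emph{reflection} if it fixes a piece of hypersurface pointwise.

\begin{corollary}\label{co:stab}
Assume \eqref{A1}--\eqref{A2}, with $\St$ compact.

(i) If the regular fibers are connected, the filter is stable for every drift.

(ii) Let $\St$ be simply connected, let $k=d$, and let $G$ be the group of isometries of $\St$ that preserve $H$. If $G$ is generated by reflections, the filter is stable for every drift. Otherwise it is not stable for $b=0$.
\end{corollary}

\begin{proof}
Part (i) is immediate. In (ii), every germ of isometry extends to a global one \cite[Ch.~VI, \S6]{kn}. By analyticity, the symmetries are then the restrictions of the elements of $G$. This group acts freely on a regular fiber, so it is finite. The set $\Rel$ is the union of the graphs of its elements over $\St_*$. Each graph is connected, and those of $\iota\ne\iota'$ meet exactly when $\iota^{-1}\iota'$ is a reflection. So a regular point $x$ is linked to $\iota(x)$ exactly when $\iota$ is a product of reflections. For $b=0$, the pair $(X,\iota(X))$ is matched for every $\iota\in G$.
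\end{proof}

\paragraph{More sensors can destroy stability.} Let $X$ be Brownian motion on $\mathbb S^2$. For $H(x)=x_1^2+2x_2^2+3x_3^2$, the functions $H$ and $\Gamma(H,H)$ determine the three squares $x_i^2$. The group is generated by the coordinate reflections, and the filter is stable. If all the products $x_ix_j$ are observed, then $G=\{\pm\mathrm{Id}\}$ and the filter is not stable.

\subsection{Maximal accuracy}

Suppose that the stationary signal is observed in noise, through $\int_0^tH(X_s)\,ds+\varepsilon B_t$. The filter \emph{achieves maximal accuracy} if, for every $\varphi\in L^2(m)$, its stationary mean square error for $\varphi$ tends to zero as $\varepsilon\to0$. By \cite[Thm.~3.1]{vh-acc}, this holds if and only if $X_0$ is $\Y_{(-\infty,0]}$-measurable. We turn this into a condition on the coefficients.

\begin{theorem}\label{th:acc}
Assume \eqref{A1}--\eqref{A2}, with $\St$ compact. The filter achieves maximal accuracy if and only if the following three conditions hold:
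\begin{enumerate}
\item[(a)] $k=d$;
\item[(b)] no local isometry that preserves $H$ is a reflection;
\item[(c)] the diagonal is the only component of $\Rel$ on which $dp(b(x))=dp(b(x'))$ identically.
\end{enumerate}
If $b$ is analytic, (c) can be replaced by the condition that no nontrivial local isometry preserves both $H$ and $b$.
\end{theorem}

\begin{proof}
If $k<d$, then $\pi_0^-$ has no atom, so (a) is necessary. Let $k=d$. The identity is then a local quotient at every point, and (b) says that $\partial\Ob$ is empty.

Suppose that a reflection $\iota$ of a small ball preserves $H$. With positive probability, $X$ stays in the ball during $[-1,0]$ and hits the fixed hypersurface. On this event, reflect the path after the first hit. By Girsanov's theorem and the reflection principle, this operation preserves null sets. It leaves $Y$ unchanged and replaces $X_0$ by $\iota(X_0)\ne X_0$. So (b) is necessary.

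Assume (a) and (b). By Lemma~\ref{le:sym}(i) and the compactness of $\St_1=\St$, the local isometry $p$ is proper, hence a finite covering. So $\Rel$ has finitely many components, the diagonal is one of them, and linked points are equal. Each component $C$ covers $\St_*$ through both projections. Let $b_1,b_2$ be the two lifts of $b$ to $C$. Let $P_i$ be the law of a uniformly chosen lift of a stationary version through the $i$-th projection. It is the law of a stationary diffusion on the connected manifold $C$, with generator $\frac12\Delta+b_i$, so it is ergodic.

If $b_1=b_2$ on a component $C$ other than the diagonal, then under $P_1$ the two coordinates form a matched pair with $X_0\ne X_0'$. Hence $X_0$ is not a function of $Y$, and (c) is necessary.

Conversely, assume (c), and let $C$ be a component other than the diagonal. The ergodic laws $P_1$ and $P_2$ differ, so they are mutually singular. On the event that a matched pair lies in $C$, it is one of finitely many lifts of $X$, and also of $X'$. Its law on this event is thus dominated by a multiple of $P_1$ and by a multiple of $P_2$, so the event is null. Condition \eqref{L} follows. By \eqref{eq:three}, $\pi_0^-$ is a point mass.

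The last statement holds because, for analytic $b$, the field $b_1-b_2$ vanishes on $C$ as soon as it vanishes on an open subset.
\end{proof}

A suitable drift can thus resolve an antipodal symmetry of the sensor, while no drift resolves a mirror symmetry.

\section{Universal Observability}\label{sec:univ}

From now on $d\ge2$. By Theorem~\ref{th:filter}, a sensor hides something only if the metric admits a Riemannian submersion or a local isometry compatible with it. Submersions onto a line always exist locally, since they are the signed distances to hypersurfaces. We first study this case, and then show that for a typical metric it is the only one.

\subsection{Sensors of rank one}

Let $g$ be complete and $k=1$, and let $f$ be a nonconstant component of $H$. Let $\Sigma$ be a small connected piece of a regular level set of $f$, or a whole component if $\St$ is compact. Near $\Sigma$, $\Gamma(f,f)$ is a function of $f$, so $f$ is a function of the signed distance to $\Sigma$. For $y\in\Sigma$, put $e_t(y):=\exp_y(t\nabla f/|\nabla f|)$. Then
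\begin{equation}\label{eq:trans}
f(e_t(y))=\phi(t),\qquad \nabla f(e_t(y))=\phi'(t)\,\partial_te_t(y)
\end{equation}
for small $t$, with $\phi$ independent of $y$. By analyticity, \eqref{eq:trans} holds for all $t\in\R$, and $\phi$ is analytic and not constant.

The geodesic flow is a diffeomorphism, so $y\mapsto(e_t(y),\partial_te_t(y))$ is an embedding. When $\phi'(t)\ne0$, its second coordinate is a smooth function of the first, so $e_t$ is an injective immersion. Call $t$ \emph{focal} if $e_t$ is not an immersion. The focal times thus lie in the discrete set $\{\phi'=0\}$.

\begin{proposition}\label{pr:euclid}
Let $\St=\R^d$ with the Euclidean metric, and let $H$ be analytic of rank one. Then the components of the regular fibers are parallel hyperplanes, concentric spheres or coaxial spherical cylinders.
\end{proposition}

\begin{proof}
The inverses of the nonzero principal curvatures of $\Sigma$ are focal times. The principal curvatures are continuous and take countably many values, so they are constant. By Segre's theorem \cite{segre}, a connected hypersurface of $\R^d$ with constant principal curvatures is a piece of a hyperplane, a sphere or a spherical cylinder. Its parallel hypersurfaces are the orbits of a connected group of motions. The generators of this group annihilate every $h\in\A$ near $\Sigma$, hence everywhere.
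\end{proof}

For a constant scalar $\sigma$, the only hypersurfaces that can carry the limiting filter of an analytic sensor, other than as a singular measure, are therefore made of the pieces used in \cite{bdj}.

On a compact manifold, a sensor of rank one often forces a wave front to collapse twice. Let $\gamma:[t_0,t_1]\to\St$ be a unit speed geodesic. Let $P$ and $Q$ be germs of submanifolds of dimension at most $d-2$, orthogonal to $\gamma$ at its two ends. Let $x$ be an interior point that $\gamma$ visits only once and that is focal for neither $P$ nor $Q$. For $y$ near $x$, let $u_P(y)$ be the length of the geodesic near $\gamma$ that leaves $P$ orthogonally and ends at $y$, and define $u_Q$ in the same way. We call these data a \emph{focusing} if $u_P+u_Q$ is constant near $x$.

\begin{lemma}\label{le:focus}
Assume \eqref{A1}--\eqref{A2}, with $\St$ compact, $d\ge2$ and $k=1$. If $\St$ has a finite fundamental group or a nonzero Euler characteristic, then $g$ has a focusing.
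\end{lemma}
The proof is in Appendix~\ref{ap:focus}.

\subsection{Generic diffusion matrices}

Embed $\St$ analytically in some $\R^n$ \cite{grauert}. Let $(\omega_i)_{i\ge1}$ enumerate the $1$-forms on $\R^n$ whose components are polynomials with integer coefficients. Put $h_i:=c_ie^{-|x|^2}\omega_i\otimes\omega_i$, with constants $c_i>0$ so small that $\sum_ih_i$ converges normally on compact subsets of $\mathbb C^n$. Given an analytic metric $g$, we define
\[
g_\theta:=g+\sum_{i\ge1}\theta_i\,h_i|_\St,\qquad \theta_1,\theta_2,\dots\text{ independent and uniform on }[0,1].
\]
This is an analytic metric, and the $c_i$ can be taken as small as we wish. By polarization, the $h_i$ span all polynomial symmetric tensors times $e^{-|x|^2}$. Their linear combinations therefore have arbitrary jets at any two points of $\St$, and they are dense in every $C^s$ norm if $\St$ is compact.

\begin{theorem}\label{th:univ}
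Let $d\ge2$. For almost every $\theta$, the following statements hold for the metric $g_\theta$, for every smooth drift without explosion, every initial law with a density and every $t>0$.
\begin{enumerate}
\item[(i)] For every smooth sensor, $\pi_t=\delta_{X_t}$ almost surely on the event $\{\rk(X_t)\ge2\}$.
\item[(ii)] For every nonconstant analytic sensor, either $\pi_t=\delta_{X_t}$ almost surely, or $k=1$. In the second case $H$ is, near each point outside a thin set, a function of the signed distance to a hypersurface, and $\pi_t$ has almost surely no atom.
\item[(iii)] If $\St$ is compact, with a finite fundamental group or a nonzero Euler characteristic, then $\pi_t=\delta_{X_t}$ almost surely for every nonconstant analytic sensor.
\end{enumerate}
\end{theorem}

The null set of $\theta$ does not depend on the sensor. In particular, by (i), any two smooth measurements with almost everywhere independent gradients reveal the state, whatever the dimension $d$.

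\begin{proof}
\emph{A counting principle.} Let $C$ be a manifold of dimension less than $N$. Let $F(\theta,c)\in\R^N$ be continuous on an open subset of $[0,1]^{\mathbb N}\times C$, with jointly continuous derivatives in $c$ and in each $\theta_i$. Call a zero of $F$ \emph{transverse} if the vectors $\partial_{\theta_i}F$ span $\R^N$ there. Then, for almost every $\theta$, there is no transverse zero $(\theta,c)$.

Indeed, near a transverse zero, the first $j$ of these vectors already span $\R^N$, for some $j$. When the other $\theta_i$ are fixed, the nearby zeros lie in a $C^1$ manifold of dimension $j+\dim C-N<j$, whose projection on $(\theta_1,\dots,\theta_j)$ is null. Fubini's theorem and a countable covering give the claim.

We apply this principle three times, in the charts of a countable atlas, with jets $j^s$ of a large order $s$.

\emph{No submersions of intermediate rank.} Let $2\le l<d$. Let $c$ consist of a point $x$, the $(s+1)$-jet at $x$ of a submersion $f$ into $\R^l$, and the $s$-jet at $f(x)$ of a symmetric matrix function $\bar a$ on $\R^l$. Take
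\[
F:=j^s_x\big(\Gamma_\theta(f_i,f_j)-\bar a_{ij}\circ f\big)_{i\le j}.
\]
As $s\to\infty$, we have $N\sim\frac{l(l+1)}2s^d/d!$ and $\dim C\sim l\,s^d/d!$, so $N>\dim C$ for large $s$. A variation $h$ of the metric changes $\Gamma(f_i,f_j)$ by $-h(\nabla f_i,\nabla f_j)$, whose jet is arbitrary. All zeros are therefore transverse, and almost surely there is none.

Now let $H$ be smooth and suppose that $\{\rk=l\}$ has positive measure. Let $x$ be a density point of this set that belongs to it. Choose $f_1,\dots,f_l\in\A$ with independent gradients at $x$, and complete them to coordinates $(f,w)$. Near $x$, the functions $\partial_w\Gamma_\theta(f_i,f_j)$ vanish on $\{\rk=l\}$. A smooth function vanishes to infinite order at a density point of its zero set. We get a zero of $F$, a contradiction. Hence $\rk\in\{0,1,d\}$ almost everywhere, for every smooth sensor.

\emph{No local isometries.} Let $c$ consist of two points $x\ne x'$ and an invertible $(s+1)$-jet $\iota$ from $x$ to $x'$. Take $F:=j^s_x(g_\theta-\iota^*g_\theta)$. Here $N\sim\frac{d(d+1)}2s^d/d!$ and $\dim C\sim d\,s^d/d!$. The jet of the metric at $x$ can be varied freely while that at $x'$ is kept fixed, so all zeros are transverse. Almost surely there is none.

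Suppose that $\rk(x)=d$ and $\Phi(x')=\Phi(x)$. By Lemma~\ref{le:basic}(ii), the same $d$ functions of $\A$ are coordinates at $x$ and at $x'$, and the metric has the same Taylor series in both charts. So $x'=x$.

As $X_t$ has a density, (i) now follows from Lemma~\ref{le:basic}(i). For an analytic sensor, $\rk(X_t)=k$ almost surely, so (ii) follows from (i), Lemma~\ref{le:quot} and Theorem~\ref{th:filter}(ii).

\emph{No focusing.} Let $\St$ be compact. Let $c=(x,P,Q)$, where $P$ and $Q$ have dimensions at most $d-2$ and are graphs, in charts, of polynomials of degree at most $s+1$. Then $\dim C=O(s^{d-2})$. By the implicit function theorem, the normal geodesics from $P$ and $Q$ that reach $x$ at nonfocal points define countably many branches of $(u_P,u_Q)$, on open sets of $(\theta,c)$. For each branch, let $F$ list the derivatives of orders $1$ to $s$ of $u_P+u_Q$ at $x$ along a coordinate hyperplane. Then $N\sim s^{d-1}/(d-1)!$ exceeds $\dim C$ for large $s$. It remains to show that a focusing of $g_\theta$ gives a transverse zero.

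Take the hyperplane transverse to $\gamma$. Since $\nabla u_P=-\nabla u_Q$, the two geodesics that end at a point $y$ near $x$ join into one geodesic $\gamma_y$ from $P$ to $Q$. The lengths $u_P$ and $u_Q$ are critical values of the length functional. A variation $h$ of the metric therefore changes $u_P(y)+u_Q(y)$, to first order, by
\begin{equation}\label{eq:var}
\frac12\int_{\gamma_y}h(\dot\gamma_y,\dot\gamma_y).
\end{equation}
The curves $\gamma_y$ foliate a small box around $x$, and each crosses it once because $\gamma$ visits $x$ once. Taking $h=\psi\,g_\theta$, with $\psi$ supported in the box, we can give \eqref{eq:var} any $s$-jet along the hyperplane. By density in $C^s$, the variations along the $h_i$ span $\R^N$.

Finally, replace $P$ and $Q$ by their Taylor polynomials of degree $s+1$ at the ends of $\gamma$. This leaves unchanged the $s$-jets of their normal exponential maps, hence the $s$-jets at $x$ of $u_P$, of $u_Q$ and of their first variations. We obtain a transverse zero. So almost surely $g_\theta$ has no focusing. Under the assumptions of (iii), Lemma~\ref{le:focus} then excludes $k=1$, and (iii) follows from (ii).
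\end{proof}

\section{Discussion}\label{sec:disc}

When the readings of an analytic sensor are refined, the filter leaves the level sets of $H$ for the fibers of a Riemannian submersion. This gives a reason for the geometry chosen in \cite{bdj}, beyond the closed forms that it allows. In Euclidean space its hypersurfaces are the only ones over which the limit stays spread, and for a typical diffusion matrix only functions of one distance leave any uncertainty. Equations \eqref{eq:ref}--\eqref{eq:weight} describe weighted particles that stay on the moving manifold. We have not studied their time discretization or their cost.

Several questions remain. Theorem~\ref{th:stab} gives no rate of forgetting. Its condition \eqref{L} involves the law of the signal, and we have made it explicit only in Corollary~\ref{co:stab} and in the proof of Theorem~\ref{th:acc}. Theorem~\ref{th:univ}(iii) does not cover tori. There, a sensor of rank one can come from an invariant torus of the geodesic flow, and KAM theory suggests that such sensors survive perturbation with positive probability; we do not prove this. Finally, ellipticity is used throughout, and analyticity of the sensor is used everywhere except in Lemma~\ref{le:basic} and Theorem~\ref{th:univ}(i). For hypoelliptic signals, time derivatives of the data are observed too, and the drift should enter the definition of $\A$.

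\appendix

\section{Proofs of the Lemmas}

\subsection{Proof of Lemma~\ref{le:kernel}}\label{ap:kernel}

We use the classical reduction to a pathwise equation by a stochastic flow \cite{kunita90}. The change of measure \eqref{eq:girs} applies on $D\times L$ until $Z$ leaves $D$. Under $\QQ$, $Z$ has the law $\mathbb W_z$, and in coordinates on $D$,
\begin{align*}
d\Xi&=\sum_aA_a(Z,\Xi)\circ dZ^a+\sum_{i\ge1}V_i(Z,\Xi)\circ dB^i+V_0(Z,\Xi)\,dt,\\
\log\Lambda_t&=\sum_a\int_0^t\beta_a(Z,\Xi)\circ dZ^a+\int_0^tc(Z,\Xi)\,ds,
\end{align*}
with smooth coefficients. Let $\Theta_t$ be the stochastic flow of diffeomorphisms of $L$ generated by $\sum_aA_a(Z,\cdot)\circ dZ^a$, and put $\ell_t(w):=\sum_a\int_0^t\beta_a(Z_s,\Theta_s(w))\circ dZ_s^a$. Both depend only on $Z$. They are smooth in $w$, and their derivatives are locally H\"older in time \cite[Ch.~4]{kunita90}.

Let $\eta_t:=\Theta_t^{-1}(\Xi_t)$, and let $\tilde V_i$ and $\tilde c$ be the pullbacks of $V_i(Z_t,\cdot)$ and $c(Z_t,\cdot)$ by $\Theta_t$. The It\^o--Wentzell formula gives $d\eta=\sum_{i\ge1}\tilde V_i\circ dB^i+\tilde V_0\,dt$ and
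\[
\log\Lambda_t=\ell_t(\eta_t)-\sum_{i\ge1}\int_0^t\tilde V_i\ell_s(\eta_s)\circ dB^i_s+\int_0^t(\tilde c-\tilde V_0\ell_s)(\eta_s)\,ds .
\]
No integral against $Z$ remains, and $(B^i)$ is independent of $Z$. By the Feynman--Kac formula,
\[
\E_\QQ\big[\Lambda_t\varphi(\Xi_t)\,\big|\,Z\big]=\int_LU_t(w,v)\,e^{\ell_t(v)}\varphi(\Theta_t(v))\,dv,
\]
where $U$ is the fundamental solution for the time-dependent operator
\[
\tfrac12\sum_{i\ge1}\big(\tilde V_i-(\tilde V_i\ell_s)\big)^2+\tilde V_0-(\tilde V_0\ell_s)+\tilde c .
\]
For a fixed path, this operator is uniformly elliptic on the compact manifold $L$ and has H\"older coefficients. Its fundamental solution is continuous and is positive on each component \cite[Ch.~1--2]{friedman}. The flow preserves the components, and the change of variables $w'=\Theta_t(v)$ gives $K_t$. If $L$ is finite, the kernel is simply the positive weight $\Lambda_t$ on the diagonal. \qed

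\subsection{Proof of Lemma~\ref{le:merge}}\label{ap:merge}

Since $\hat p$ is a submersion, $\hat\Rel:=\{(u,u')\in\hat\St^2:\hat p(u)=\hat p(u')\}$ is a manifold. Solve \eqref{eq:ref} twice, with the same $\hat Z$ and independent vertical noises. The pair is an elliptic diffusion on $\hat\Rel$. With positive probability it hits any given open set, or piece of hypersurface, in its component before it explodes.

We allow two replacements. At any point we may apply $(\jmath,\jmath)$, and over the mirror we may apply $(\mathrm{Id},\jmath)$. Both keep the pair in $\hat\Rel$ and do not change its image in $\Rel$. If finitely many replacements are made at stopping times, the two images in $\St_*$ remain $\LL_0$-diffusions with the same path $Z$.

The map $\hat\Rel\to\Rel$ is onto and closed, and any two points with the same image differ by replacements. Let $\mathsf C$ be the union of the components of $\hat\Rel$ that can be reached from a lift of $(x,x')$ by moves within components and finitely many replacements. It is open, closed and saturated. Its image is therefore open and closed in $\Rel$, so it contains a point of the diagonal. Hence $\mathsf C$ contains a point $(u,u)$. As $\mathsf C$ is open, we can take $u$ above a regular point.

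A replacement over the mirror that leads from one component to another does so on an open piece of the hypersurface $\{\hat p\in\partial\Ob\}$. By the strong Markov property, we can thus couple two $\LL_0$-diffusions, started at $x$ and $x'$ and with the same $Z$, so that the following has positive probability: at a stopping time $\tau$, smaller than some integer $t$, they lie in the same component of a regular fiber. By Lemma~\ref{le:kernel}, applied to $\LL_0$, the two laws of $(Z_{[\tau,t]},\xi_t)$ are then not singular. We continue with a maximal coupling of these laws.

With positive probability, both processes are now alive at time $t$ and have the same $(Z_{[0,t]},\xi_t)$. By \eqref{eq:girs}, their laws on the event of survival are equivalent to $\PP_x$ and $\PP_{x'}$. The two laws in the statement are therefore not singular. \qed

\subsection{Proof of Lemma~\ref{le:focus}}\label{ap:focus}

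Here $\Sigma$ is a compact connected hypersurface. Every point is joined to $\Sigma$ by a shortest geodesic, so $(y,t)\mapsto e_t(y)$ is onto.

\emph{There is a focal time.} Otherwise this map is a local diffeomorphism. Near each point of $\St$, it carries $dt$ to a closed $1$-form of unit length. By \eqref{eq:trans} this form is proportional to $df$ on a dense set, so it is unique up to sign. Hence $\St$, or a double cover of it, carries a closed $1$-form without zeros. Its Euler characteristic is then zero. The form is not exact, by compactness, so the fundamental group is infinite. This contradicts the assumption.

\emph{The focal times are periodic.} We first show that $\phi$ has no limit $c$ at $+\infty$. By \L ojasiewicz's inequality \cite{loj} and compactness, there are $C>0$ and $\alpha<1$ such that $|\nabla f|\ge C|f-c|^\alpha$ wherever $f$ is close to $c$. Also $|\phi'|=|\nabla f|\circ e_t$. If $\phi\to c$, then for large $t$ the function $|\phi-c|^{1-\alpha}$ has a slope bounded away from zero in absolute value, except at its zeros, which are isolated. While it decreases it reaches zero in finite time, and once it increases it cannot turn back. So it cannot tend to zero, a contradiction.

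By Sard's theorem, $\phi$ then takes some regular value $c'$ of $f$ infinitely often. At each such time, $e_t$ embeds $\Sigma$ onto one of the finitely many components of $\{f=c'\}$, with velocity $\pm\nabla f/|\nabla f|$. Two of these times, at a distance $T>0$, give the same component and the same sign. Then $e_{t+T}=e_t\circ\chi$ for all $t$, for a diffeomorphism $\chi$ of $\Sigma$. The set of focal times is thus periodic, and we can choose two consecutive focal times $t_0<t_1$.

\emph{The two ends.} By the Morse index theorem, the number of focal points on the geodesic $e_\cdot(y)$, counted with multiplicity, in an interval with nonfocal ends is locally constant in $y$. Apply this to an interval in which $t_0$ is the only zero of $\phi'$. It shows that $e_{t_0}$ has constant rank, which is at most $d-2$. The same holds at $t_1$.

Fix $y\in\Sigma$, and let $\gamma:=e_\cdot(y)$ on $[t_0,t_1]$. The images $P$ and $Q$ of a small neighborhood of $y$ under $e_{t_0}$ and $e_{t_1}$ are submanifolds. By Gauss's lemma, $\partial_te_{t_0}$ maps this neighborhood into the unit normal bundle of $P$. It is an immersion between manifolds of dimension $d-1$, hence a local diffeomorphism. So the normal geodesics of $P$ near $\gamma$ are exactly the curves $e_\cdot(y')$ with $y'$ near $y$, and the same holds for $Q$.

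Choose $t_*\in(t_0,t_1)$ with $\phi'(t_*)\ne0$, and put $x:=\gamma(t_*)$. Then $x$ is focal for neither $P$ nor $Q$. At the nearby point $e_t(y')$ we have $u_P=t-t_0$ and $u_Q=t_1-t$, so $u_P+u_Q$ is constant.

\emph{The point $x$ is visited once.} Suppose that $\gamma(t')=x$ for some other $t'\in[t_0,t_1]$. By \eqref{eq:trans}, $\phi'(t')\ne0$ and $\dot\gamma(t')=\pm\dot\gamma(t_*)$. With the minus sign, $\gamma$ would have zero velocity halfway between the two times. With the plus sign, $e_{t'}$ and $e_{t_*}$ map $\Sigma$ onto the same component of $\{f=f(x),\,df\ne0\}$, with the same velocity. Then $|t'-t_*|$ is a period of the focal times. It is smaller than $t_1-t_0$, which is impossible. \qed

\end{document}
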